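\documentclass[11pt,reqno,a4paper]{amsart}
\usepackage{amssymb}

\title[Degrees and smooth graphons]
{Can the degrees alone rule out a smooth representation of a graphon on $[0,1]$?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\numberwithin{equation}{section}
\renewcommand\le{\leqslant}
\renewcommand\ge{\geqslant}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand\oi{[0,1]}
\newcommand\dd{\,\mathrm{d}}
\newcommand\cS{\mathcal S}
\newcommand\Hol[1]{\textup{H\"older}$(#1)$}

\begin{document}

\begin{abstract}
Janson and Olhede proved that a H\"older$(\alpha)$ graphon on $[0,1]^d$ has a
H\"older$(\alpha/d)$ representation on $[0,1]$, and that no larger exponent
works in general, not even for the dot product graphon when $\alpha=1$.
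We prove the optimality in a few lines, for all $d$ and $\alpha$ at once, by
measuring the set of vertices of very small degree. Only the densities of
stars are used. Neither the uniqueness theorem for graphons nor any estimate
for lacunary series is needed.
\end{abstract}

\maketitle

\section{Introduction}

Many models of random networks give each vertex a hidden label, and then join
two vertices with a probability that depends on their labels. The labels are
drawn independently from a probability space $(\cS,\mu)$, and the connection
probabilities form a \emph{graphon} on $\cS$, that is, a symmetric measurable
function $W:\cS^2\to\oi$. Graphons that generate the same random graphs are
called equivalent; see \cite{Lovasz}.

Some models, such as random dot product graphs \cite{Athreya}, come with
labels in several dimensions. Non-parametric estimation, on the other hand,
often starts from a H\"older continuous graphon on $\oi$ \cite{Gao,OW}.
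Janson and Olhede \cite{JO} determined the cost of passing from the first
setting to the second: going from $\oi^d$ to $\oi$ divides the H\"older
exponent by $d$ (Theorem~\ref{T1} below).

That the loss is no greater follows at once from the existence of a Peano
curve. The substance of the theorem is that the loss can occur. The proof in
\cite{JO} integrates negative powers of the $L^1$ distance between two rows of
the graphon. It takes the invariance of these integrals from the uniqueness
theorem of Borgs, Chayes and Lov\'asz \cite{BCL}. It then treats $\alpha=1$
and $\alpha<1$ by different examples, the second of which calls on the
comparison of $L^1$ and $L^2$ norms for lacunary series. A closely related
invariant is the Minkowski dimension of the space of rows, studied earlier by
Issartel \cite{Issartel}; its invariance also rests on the characterization of
equivalence by measure-preserving maps. Dimensional obstructions to regular
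representations of directed dot product models are given in \cite{DR}.

The purpose of this note is to show that one need not compare rows at all,
since the obstruction is already present in the degrees. For the graphon
$(a\,x\cdot y)^\alpha$ on $\oi^d$, a vertex has degree close to $0$ only if
all $d$ of its coordinates are small. The vertices of degree at most
$\varepsilon$ therefore have measure $O(\varepsilon^{d/\alpha})$. But a
\Hol{\beta} function on $\oi$ that vanishes somewhere stays below
$\varepsilon$ on an interval of length at least a constant times
$\varepsilon^{1/\beta}$. Hence $\beta\le\alpha/d$.

The tools are old. That star densities determine the degree distribution is in
Diaconis, Holmes and Janson \cite[Section 4]{DHJ}, and Janson \cite{Janson}
used this distribution in a different non-representability proof. The
observation about H\"older functions is an elementary instance of the
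principle that monotone rearrangement on an interval preserves smoothness;
cf.\ \cite{GR}. Our contribution is to apply them to this problem, with one
family of examples covering every $\alpha$. For the existence half of the
theorem we keep the argument of \cite{JO}, and add a construction of the curve
so that nothing has to be quoted.

\section{Notation and main results}

The cubes $\oi^d$, $d\ge1$, carry Lebesgue measure, denoted by $\lambda$.
A function $f$ on a cube is \Hol{\alpha} if $|f(x)-f(y)|\le C|x-y|^\alpha$
for all $x$ and $y$. Here and below, $c$ and $C$ are positive constants.

The density of a finite simple graph $F$ in a graphon $W$ on $(\cS,\mu)$ is
\begin{equation}\label{t}
 t(F,W):=\int_{\cS^{V(F)}}\prod_{ij\in E(F)}W(x_i,x_j)
 \prod_{i\in V(F)}\mathrm{d}\mu(x_i).
\end{equation}
We use the standard definition \cite{Lovasz}: $W$ and $W'$ are
\emph{equivalent} if $t(F,W)=t(F,W')$ for all such $F$.

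\begin{theorem}[Janson and Olhede \cite{JO}]\label{T1}
Let $d\ge2$ and $0<\alpha\le1$.
\begin{enumerate}
\item[(i)] Every \Hol{\alpha} graphon on $\oi^d$ is equivalent to a
\Hol{\alpha/d} graphon on $\oi$.
\item[(ii)] Some \Hol{\alpha} graphon on $\oi^d$ is equivalent to no
\Hol{\beta} graphon on $\oi$ with $\beta>\alpha/d$. For $\alpha=1$, the
polynomial graphon $a\,x\cdot y$ has this property whenever $0<a\le1/d$.
\end{enumerate}
\end{theorem}

\begin{proof}[Proof of \textup{(i)}, as in \cite{JO}]
Let $\varphi:\oi\to\oi^d$ be measure-preserving and \Hol{1/d}
(Lemma~\ref{LP}). Then $(s,u)\mapsto W(\varphi(s),\varphi(u))$ is
\Hol{\alpha/d}, and a change of variables in \eqref{t} shows that it is
equivalent to $W$.
\end{proof}

Part (ii) is given by the following example.

\begin{example}\label{E1}
Let $0<\alpha\le1$ and $0<a\le1/d$, and put
\begin{equation}\label{W1}
 W(x,y):=(a\,x\cdot y)^\alpha,\qquad x,y\in\oi^d.
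\end{equation}
This graphon is \Hol{\alpha}, because $|s^\alpha-u^\alpha|\le|s-u|^\alpha$
for $s,u\ge0$. We claim that if a \Hol{\beta} graphon on $\oi$ is equivalent
to $W$, then $\beta\le\alpha/d$.
\end{example}

For $\alpha=1$ this is the example of \cite{JO}. For $\alpha<1$, Janson and
Olhede use the next one instead. We do not need it for Theorem~\ref{T1}, but
we show that it too yields to our argument.

\begin{example}\label{E2}
Let $0<\alpha<1$ and put
\begin{equation}\label{W2}
 W(x,y):=\frac12+a\sum_{i=1}^d\sum_{k=0}^\infty
 2^{-k\alpha}\cos\bigl(2\pi2^k(x_i-y_i)\bigr),\qquad x,y\in\oi^d,
\end{equation}
with $a>0$ small enough for $W$ to take values in $\oi$. This graphon is
\Hol{\alpha}, since $\sum_k2^{-k\alpha}\min(1,2^k\delta)\le C\delta^\alpha$
for $\delta>0$. We make the same claim as in Example~\ref{E1}.
\end{example}

\section{Proofs}

The \emph{degree function} of a graphon $W$ is
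$D_W(x):=\int_\cS W(x,y)\dd\mu(y)$. We regard it as a random variable
on $\cS$.

\begin{lemma}[{\cite[Section 4]{DHJ}}]\label{LD}
The degree functions of equivalent graphons have the same distribution.
\end{lemma}

\begin{proof}
The $n$th moment of $D_W$ is the star density $t(K_{1,n},W)$, and a
distribution on $\oi$ is determined by its moments.
\end{proof}

\begin{proof}[Proof of the claim in Example~\ref{E1}]
Since $x\cdot y\ge x_iy_i$, we have, with $c:=a^\alpha/(1+\alpha)$,
\begin{equation}\label{low}
 D_W(x)\ge c\,x_i^\alpha,\qquad i=1,\dots,d.
\end{equation}
Let $W'$ be a \Hol{\beta} graphon on $\oi$ equivalent to $W$. Its degree
function $D_{W'}$ is also \Hol{\beta}. The functions $D_W$ and $D_{W'}$ are
continuous and have the same distribution, so they have the same minimum,
namely $D_W(0)=0$. For $0<\delta<1$, we thus have $D_{W'}\le C\delta^\beta$ on
an interval of length $\delta$ containing a zero of $D_{W'}$. By
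Lemma~\ref{LD} and \eqref{low},
\begin{equation}\label{key}
 \delta\le\lambda\{D_{W'}\le C\delta^\beta\}
 =\lambda\{D_W\le C\delta^\beta\}
 \le\bigl(C\delta^\beta/c\bigr)^{d/\alpha}.
\end{equation}
Letting $\delta\to0$ gives $\beta d/\alpha\le1$.
\end{proof}

This proves Theorem~\ref{T1}(ii). The curve used in part (i) is classical
\cite{Peano,deFreitas}. We obtain it as a fixed point, in the manner of
Hutchinson \cite{Hutchinson}.

\begin{lemma}\label{LP}
There is a measure-preserving \Hol{1/d} map $\varphi:\oi\to\oi^d$.
\end{lemma}

\begin{proof}
The maps $g_0(s):=s/3$, $g_1(s):=(2-s)/3$ and $g_2(s):=(2+s)/3$ send $\oi$
onto its three thirds. Let $G_j(x):=(g_j(x_d),x_1,\dots,x_{d-1})$. For a word
$w=j_1\cdots j_n$, let $g_w:=g_{j_1}\circ\dots\circ g_{j_n}$, and define $G_w$
similarly. When $n=d$,
\begin{equation}\label{Gw}
 G_w(x)=\bigl(g_{j_1}(x_1),\dots,g_{j_d}(x_d)\bigr).
\end{equation}

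Consider the continuous paths $\psi:\oi\to\oi^d$ from $\mathbf0=(0,\dots,0)$
to $\mathbf1=(1,\dots,1)$, a complete space in the uniform metric. The rule
$(T\psi)\circ g_j=G_j\circ\psi$, $j=0,1,2$, defines another such path $T\psi$.
Indeed, the three pieces join up because $G_0(\mathbf1)=G_1(\mathbf1)$ and
$G_1(\mathbf0)=G_2(\mathbf0)$, and the endpoints are
$G_0(\mathbf0)=\mathbf0$ and $G_2(\mathbf1)=\mathbf1$. By \eqref{Gw}, $T^d$ is
a contraction with ratio $1/3$. Let $\varphi$ be its fixed point.

For each word $w$ of length $md$ we have $\varphi\circ g_w=G_w\circ\varphi$,
so $\varphi$ maps $I_w:=g_w(\oi)$ into $B_w:=G_w(\oi^d)$. The $I_w$ are the
$3^{md}$ grid intervals of length $3^{-md}$. By \eqref{Gw}, the $B_w$ are the
$3^{md}$ grid cubes of side $3^{-m}$, each occurring once.

If $3^{-(m+1)d}<|s-u|\le3^{-md}$, then $s$ and $u$ lie in equal or adjacent
intervals $I_w$, and so
$|\varphi(s)-\varphi(u)|\le2\sqrt d\,3^{-m}\le6\sqrt d\,|s-u|^{1/d}$.
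Finally, let $f$ be continuous on $\oi^d$. Since $\lambda(I_w)=\lambda(B_w)$,
the integrals $\int f\circ\varphi$ and $\int f$ differ by at most the largest
oscillation of $f$ on a cube $B_w$. This tends to $0$ as $m\to\infty$, so
$\varphi$ preserves measure.
\end{proof}

The proof of Theorem~\ref{T1} is now complete. In Example~\ref{E2} the degrees
are constant, so we count common neighbours instead, using
\[
 Q_W(x,y):=\int_\cS W(x,z)W(y,z)\dd\mu(z).
\]

\begin{proof}[Proof of the claim in Example~\ref{E2}]
By orthogonality of the cosines,
\[
 Q_W(x,y)=\frac14+\frac{a^2}2\sum_{i=1}^d\sum_{k=0}^\infty
 4^{-k\alpha}\cos\bigl(2\pi2^k(x_i-y_i)\bigr).
\]
By periodicity, all rows $Q_W(x,\cdot)$ have the same distribution $\nu$, and
their maximum is $M:=Q_W(0,0)$. Write $\|s\|:=\min(s,1-s)$. If $\|y_i\|>0$,
choose $k\ge0$ with $1/4<2^k\|y_i\|\le1/2$. Then $\cos(2\pi2^ky_i)\le0$, and
this one term gives
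\begin{equation}\label{low2}
 M-Q_W(0,y)\ge\tfrac12a^2\|y_i\|^{2\alpha},\qquad i=1,\dots,d.
\end{equation}

Let $W'$ be a \Hol{\beta} graphon on $\oi$ equivalent to $W$. For any graphon
$U$, the function $x\mapsto\int Q_U(x,y)^n\dd\mu(y)$ has mean $t(K_{2,n},U)$
and second moment $t(F_n,U)$. Here $F_n$ is the simple graph made of two
copies of $K_{2,n}$ sharing one vertex, taken from the class of size $2$ in
each. For $U=W$ this function is constant. For $U=W'$ it therefore has the
same mean and variance zero, and being continuous, it equals the same constant
everywhere. This holds for all $n$, so every row of $Q_{W'}$ has distribution
$\nu$, and hence maximum $M$.

Now use the identity
\begin{equation}\label{sq}
 Q_{W'}(s,s)+Q_{W'}(u,u)-2Q_{W'}(s,u)
 =\int_0^1\bigl(W'(s,z)-W'(u,z)\bigr)^2\dd z.
\end{equation}
Given $s$, choose $u$ with $Q_{W'}(s,u)=M$. The right side is non-negative and
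$Q_{W'}\le M$, so $Q_{W'}(s,s)=M$. As this holds for every $s$, \eqref{sq}
gives $M-Q_{W'}(0,u)\le Cu^{2\beta}$ for all $u$. Together with \eqref{low2},
this yields, for $0<\delta<1$,
\begin{align*}
 \delta&\le\lambda\{M-Q_{W'}(0,\cdot)\le C\delta^{2\beta}\}\\
 &=\lambda\{M-Q_W(0,\cdot)\le C\delta^{2\beta}\}
 \le2^d\bigl(2C\delta^{2\beta}/a^2\bigr)^{d/(2\alpha)}.
\end{align*}
Letting $\delta\to0$ gives $\beta\le\alpha/d$ again.
\end{proof}

\begin{remark}
Janson and Olhede suggest that their examples show the typical behaviour.
The argument \eqref{key} gives some support to this. Let $W$ be any $C^1$
graphon on $\oi^d$ such that $\partial D_W/\partial x_i>0$ on the whole cube
for every $i$. Then $D_W(x)-D_W(0)\ge c\,x_i$, and \eqref{key} applies with
$\alpha=1$ after $D_W(0)$ is subtracted from both degree functions. So the
exponent $1/d$ is optimal for all graphons in a $C^1$ neighbourhood of the dot
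product graphon.
\end{remark}

\end{document}
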